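\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\UBB}{\underline{\BB}}
\newcommand{\UL}{\underline{L}}
\newcommand{\US}{\underline{S}}
\newcommand{\UC}{\underline{C}}
\newcommand{\UT}{\underline{T}}

\begin{document}
\title{A Direct Proof of Interval-Dismantling\\ for Finite Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of Interval-Dismantling for Finite Lattices}
\institute{}
\maketitle

\begin{abstract}
Felde and Koyda showed that a proper quasi-dismantling interval can be removed from the concept lattice of a finite formal context by deleting the objects, attributes and incidences that occur only inside the interval.
We give a direct proof of this theorem.
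It treats concepts as maximal rectangles, applies primeness once at each end of the interval, and needs neither sublattices nor their correspondence with closed subcontexts.
We also give a short proof that a finite lattice has a unique core under dismantling by intervals.
Finally, we describe the deleted incidences explicitly and correct the characterization of dismantling intervals by closed subrelations.

\keywords{Formal Concept Analysis \and Dismantling Intervals \and Preconcepts \and Closed Subrelations}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A doubly irreducible element can be taken out of a finite lattice without changing any supremum or infimum of the other elements.
This operation underlies the study of dismantlable lattices~\cite{baker,kelly}.
For ordered sets, the uniqueness of the resulting core is due to Duffus and Rival~\cite{duffus}, with a later proof by Farley~\cite{farley}.
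In Formal Concept Analysis (FCA) the operation amounts to erasing one cross of a clarified context~\cite[Prop.~53]{fca-book}.

Felde and Koyda~\cite{felde} carried this over to intervals $\US=[u,v]$ in which $u$ is supremum-prime below $v$ and $v$ is infimum-prime above $u$.
For a finite context $\K$, their main theorem identifies $\UBB(\K)\setminus\US$ with the concept lattice of the context $\K_S$ formed by the concepts outside $\US$.
They also show that repeated removal of such intervals, avoiding top and bottom, ends in a unique core.\footnote{Statement numbers and comments refer to the arXiv version of~\cite{felde} from August 2022. We have not compared later versions.}

Their proof of the main theorem compares two sublattices.
One lemma shows that $\UBB(\K)\setminus\US$ is a sublattice.
Another shows that $\K_S$ is a closed subcontext, using that $\UBB(\K_S)$ is generated by the concepts outside $\US$.
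Then $\UBB(\K_S)$ is a sublattice too, by the correspondence between sublattices and closed subcontexts due to Wille~\cite{wille} and to Koyda and Stumme~\cite{koyda}.
The shortest earlier route known to us applies this correspondence directly to $\UBB(\K)\setminus\US$, which moves the work into the proof of the correspondence.
There one constructs for each object the least member of the sublattice containing it, identifies this member with an object concept of the new context, and obtains all other concepts as suprema, cf.~\cite[Sect.~3.3]{fca-book}.

The proof given here uses none of these steps.
Viewed in $\K$, a maximal rectangle of $\K_S$ lies in a least and in a greatest concept.
If one of the two is outside $\US$, it is the rectangle itself.
If both are inside $\US$, primeness selects a row and a column of the rectangle whose common cross has been deleted, which is impossible.
No supremum or infimum of $\UBB(\K_S)$ is ever formed.
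The argument covers every interval admitted in~\cite{felde} except the whole lattice, for which the statement is false (Remark~\ref{rem:whole}).

Two earlier ideas are close to this argument.
That the concepts containing a rectangle form an interval is standard, see for example~\cite[Sect.~6.1]{koyda}.
Describing the complement of a sublattice by intervals between irreducible elements goes back to Rival~\cite{rival1,rival2}.
The selected row and column play the part of such an interval, and in our setting primeness supplies them at once.

Section~\ref{sec:basics} fixes the notation.
Section~\ref{sec:lattice} contains the proofs of the main theorem, of its converse and of the uniqueness of the core.
Section~\ref{sec:context} draws consequences on the context side, and Section~\ref{sec:conclusion} concludes.

\section{Basics}
\label{sec:basics}

We use the terminology of~\cite{fca-book,felde}.
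As in~\cite{felde}, all sets are finite.

Let $\UL$ be a lattice with least element $\bot$ and greatest element $\top$.
We write $(v]=\{x\mid x\le v\}$ and $[u)=\{x\mid u\le x\}$, and $[u,v]=[u)\cap(v]$ for the \emph{interval} between elements $u\le v$.
A \emph{complete sublattice} is a subset that contains $\bot$ and $\top$ and is closed under $\vee$ and $\wedge$.
An element $u\le v$ is \emph{supremum-prime in $(v]$} if, for all $x,y\le v$, the inequality $u\le x\vee y$ implies $u\le x$ or $u\le y$.
The same then holds for suprema of any positive number of elements of $(v]$.
Being \emph{infimum-prime in $[u)$} is the dual property.

A \emph{formal context} $\K=(G,M,I)$ has objects $G$, attributes $M$ and incidences $I\subseteq G\times M$.
For $A\subseteq G$ let $A'$ be the set of attributes incident with all of $A$, and define $B'$ dually for $B\subseteq M$.
The pair $(A,B)$ is a \emph{preconcept} if $A\times B\subseteq I$, which is equivalent to $A\subseteq B'$ and to $B\subseteq A'$.
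A pair $(C,D)$ \emph{contains} $(A,B)$ if $A\subseteq C$ and $B\subseteq D$.
The \emph{concepts} are the maximal preconcepts, that is, the pairs with $A=B'$ and $B=A'$.
Here $A$ is the \emph{extent} and $B$ the \emph{intent}.
Ordered by inclusion of extents, the set $\BB(\K)$ of concepts is the \emph{concept lattice} $\UBB(\K)$.
The intent of a supremum is the intersection of the intents, and the extent of an infimum is the intersection of the extents.

The least concept whose extent includes $A$ is $\gamma A\coloneqq(A'',A')$, and the greatest concept whose intent includes $B$ is $\mu B\coloneqq(B',B'')$.
For singletons these are the \emph{object concepts} $\gamma g$ and the \emph{attribute concepts} $\mu m$.
This description gives
\begin{equation}\label{eq:generate}
\gamma A=\bigvee_{g\in A}\gamma g,\qquad \mu B=\bigwedge_{m\in B}\mu m,
\end{equation}
and, for every concept $c$,
\begin{equation}\label{eq:contain}
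c\text{ contains }(A,B)\iff \gamma A\le c\le\mu B.
\end{equation}
If $(A,B)$ is a preconcept, then $\gamma A\le\mu B$ because $A\subseteq B'$.
Throughout, $\gamma$ and $\mu$ refer to $\K$.

A context $(H,N,J)$ with $H\subseteq G$, $N\subseteq M$ and $J\subseteq I$ is a \emph{closed subcontext} of $\K$ if $\BB(H,N,J)\subseteq\BB(\K)$.
If moreover $H=G$ and $N=M$, then $J$ is a \emph{closed subrelation}.

\section{Removing an Interval from a Lattice}
\label{sec:lattice}

We first recall the two notions from~\cite{felde} that appear in the main theorem.

\begin{definition}\label{def:dismantling}
An interval $\US=[u,v]$ of a lattice $\UL$ is \emph{quasi-dismantling} for $\UL$ if $u$ is supremum-prime in $(v]$ and $v$ is infimum-prime in $[u)$.
It is \emph{dismantling} if in addition $u\ne\bot$ and $v\ne\top$.
\end{definition}

We say that the elements of $A$, of $B$ and of $A\times B$ \emph{occur} in the concept $(A,B)$.

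\begin{definition}\label{def:removed}
Let $\K=(G,M,I)$ and $S\subseteq\BB(\K)$.
The \emph{$S$-removed context} $\K_S=(G_S,M_S,I_S)$ consists of the objects, attributes and incidences that occur in some concept of $\K$ outside $S$.
\end{definition}

In~\cite{felde} this context is defined by deleting what occurs in a concept of $S$ and in no other concept.
The result is the same, since everything occurs somewhere: an object $g$ and an incidence $(g,m)$ in $\gamma g$, an attribute $m$ in $\mu m$.

\begin{theorem}[{\cite[Thm.~1]{felde}}]\label{thm:main}
Let $\K$ be a finite formal context and let $\US=[u,v]\ne\UBB(\K)$ be quasi-dismantling for $\UBB(\K)$.
Then
\[
\UBB(\K)\setminus\US=\UBB(\K_S).
\]
\end{theorem}
\begin{proof}
Both sides are ordered by inclusion of extents, so we compare the sets.

``$\subseteq$'':
A concept of $\K$ outside $S$ is a preconcept of $\K_S$.
It is maximal among the preconcepts of $\K$, hence also among those of $\K_S$.

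``$\supseteq$'':
Let $(A,B)$ be a concept of $\K_S$.
It is a preconcept of $\K$, so $\gamma A\le\mu B$, and by~\eqref{eq:contain} both of these concepts contain it.
If one of them lies outside $S$, then it is a preconcept of $\K_S$ and equals $(A,B)$ by maximality, as required.

Suppose instead that $u\le\gamma A\le\mu B\le v$.
By~\eqref{eq:generate} and the primeness of $u$ in $(v]$ and of $v$ in $[u)$, there are sets $A_0\subseteq A$ and $B_0\subseteq B$, each with at most one element, such that $u\le\gamma A_0$ and $\mu B_0\le v$.
(If $A$ is empty, take $A_0=A$, and likewise for $B$.)
Some concept $c\notin S$ contains $(A_0,B_0)$: for a single incidence, object or attribute of $\K_S$ this is Definition~\ref{def:removed}, and for $(\emptyset,\emptyset)$ any $c\notin S$ will do.
But~\eqref{eq:contain} gives
\[
u\le\gamma A_0\le c\le\mu B_0\le v,
\]
so $c\in S$, a contradiction.
\qed
\end{proof}

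\begin{remark}\label{rem:whole}
The condition $\US\ne\UBB(\K)$ is not written in~\cite{felde}, but it is necessary.
The whole lattice is always quasi-dismantling, and removing it leaves the empty set.
On the other side, $\K_S=(\emptyset,\emptyset,\emptyset)$ still has the concept $(\emptyset,\emptyset)$.
\end{remark}

Closedness, which is an intermediate step in~\cite{felde}, now follows from the theorem.

\begin{corollary}\label{cor:closed}
Under the assumptions of Theorem~\ref{thm:main}, $\K_S$ is a closed subcontext of $\K$.
If $\US$ is dismantling, then $I_S$ is a closed subrelation.
\end{corollary}
\begin{proof}
The theorem gives $\BB(\K_S)\subseteq\BB(\K)$.
All objects occur in $\top$ and all attributes in $\bot$, so $\bot,\top\notin S$ implies $G_S=G$ and $M_S=M$.
\qed
\end{proof}

The equality in Theorem~\ref{thm:main} holds for no other interval.
This follows by comparing intents, as in the second half of the proof of~\cite[Lemma~2]{felde}.

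\begin{proposition}\label{prop:converse}
Let $\US=[u,v]$ be an interval of $\UBB(\K)$ with $\BB(\K)\setminus S=\BB(\K_S)$.
Then $\US\ne\UBB(\K)$ and $\US$ is quasi-dismantling.
\end{proposition}
\begin{proof}
Every context has a concept, so $\US\ne\UBB(\K)$.
Let $x,y\le v$ with $u\not\le x$ and $u\not\le y$.
Then $x$ and $y$ are concepts of $\K_S$.
Their supremum $z$ in $\UBB(\K_S)$ is a concept of $\K$ outside $S$.
Its intent is the intersection of the intents of $x$ and $y$, so $z$ is also their supremum in $\UBB(\K)$.
From $z\le v$ and $z\notin S$ we get $u\not\le z$.
Thus $u$ is supremum-prime in $(v]$, and the argument for $v$ is dual.
\qed
\end{proof}

We turn to iterated removal.
If $\US=[u,v]$ is dismantling for $\UL$, then $\UL\setminus\US$ is a complete sublattice, as observed in~\cite{felde}.
Indeed, $x\vee y\in S$ implies $x,y\le v$, so primeness puts $x$ or $y$ into $S$; infima are dual; and $\bot,\top\notin S$.
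Let $DI(\UL)$ consist of $\UL$ and all lattices reached from it by successively removing an interval that is dismantling for the current lattice.
All of them are complete sublattices of $\UL$.
A least member of $DI(\UL)$ under inclusion is a \emph{DI-core}.

The proof of uniqueness in~\cite{felde} merges two removal sequences.
We show instead that a complete sublattice without dismantling intervals survives every single removal.
This is the familiar argument for the $k$-core of a graph~\cite{seidman}.
The restriction of an interval to a sublattice, used below, extends the idea of~\cite[Lemma~5]{felde}.

\begin{theorem}[{cf.~\cite[Thm.~2]{felde}}]\label{thm:core}
Every finite lattice $\UL$ has a unique DI-core.
It is the largest complete sublattice of $\UL$ that has no dismantling interval.
\end{theorem}
\begin{proof}
Let $\UC$ be a complete sublattice of $\UL$ without a dismantling interval.
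We claim that it lies in every member of $DI(\UL)$.
As $C\subseteq L$, it suffices to show that $C\cap S=\emptyset$ whenever $\UT\in DI(\UL)$ includes $C$ and $\US=[u,v]$ is dismantling for $\UT$.

Otherwise, $a\coloneqq\bigwedge(C\cap S)$ and $b\coloneqq\bigvee(C\cap S)$ belong to $C$ and satisfy $\bot<u\le a\le b\le v<\top$.
Let $x,y\in C$ with $a\le x\vee y\le b$.
By the primeness of $u$ we may assume $u\le x$.
Then $x\in C\cap S$, and hence $a\le x$.
Together with the dual argument, this makes $[a,b]$ dismantling for $\UC$, a contradiction.

By finiteness, some member of $DI(\UL)$ has no dismantling interval.
By the claim, it lies in every member of $DI(\UL)$ and includes every such $\UC$.
\qed
\end{proof}

\section{Removing an Interval in the Formal Context}
\label{sec:context}

Equivalence~\eqref{eq:contain} also shows which crosses are deleted.
This needs no assumption on the interval.

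\begin{lemma}\label{lem:explicit}
Let $\US=[u,v]$ be an interval of $\UBB(G,M,I)$, and put $X\coloneqq\{g\in G\mid\gamma g\in S\}$ and $Y\coloneqq\{m\in M\mid\mu m\in S\}$.
Then
\[
I_S=I\setminus(X\times Y).
\]
Moreover, $G_S=G\setminus X$ if $v=\top$, and $G_S=G$ otherwise.
Dually, $M_S=M\setminus Y$ if $u=\bot$, and $M_S=M$ otherwise.
\end{lemma}
\begin{proof}
By~\eqref{eq:contain}, an incidence $(g,m)$, an object $g$ and an attribute $m$ occur exactly in the concepts of $[\gamma g,\mu m]$, $[\gamma g,\top]$ and $[\bot,\mu m]$, respectively.
An interval is included in $S$ if and only if both of its ends belong to $S$.
\qed
\end{proof}

For a doubly irreducible concept $\gamma g=\mu m$ of a clarified context, the singleton interval is dismantling, with $X=\{g\}$ and $Y=\{m\}$.
Theorem~\ref{thm:main} then becomes~\cite[Prop.~53]{fca-book}.

According to~\cite[Lemma~2]{felde}, an interval $\US$ is quasi-dismantling as soon as $\K_S$ is closed.
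This implication is not needed for the main theorem, and it fails in general, because concepts of $S$ may remain concepts of $\K_S$.

\begin{example}
Let $\K=(\{1,2,3\},\{1,2,3\},\ne)$ and $S=\{\gamma 1\}$, where $\gamma 1=(\{1\},\{2,3\})$.
Every attribute concept has two objects in its extent, so $Y=\emptyset$.
By Lemma~\ref{lem:explicit} we have $\K_S=\K$, which is closed.
However, $\gamma 1=\mu 2\wedge\mu 3$ is not infimum-prime in $[\gamma 1)$.
\end{example}

For dismantling intervals, a condition on the two ends restores the equivalence.

\begin{proposition}\label{prop:characterization}
Let $\US=[u,v]$ be an interval of $\UBB(\K)$ with $u\ne\bot$ and $v\ne\top$.
Then $\US$ is dismantling if and only if $u$ is an object concept, $v$ is an attribute concept and $I_S$ is a closed subrelation.
\end{proposition}
\begin{proof}
``$\Rightarrow$'':
The extent $A$ of $u$ is non-empty since $u\ne\bot$, and $u=\gamma A$.
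By~\eqref{eq:generate} and primeness, $u\le\gamma g\le u$ for some $g\in A$.
Dually, $v$ is an attribute concept.
The relation $I_S$ is closed by Corollary~\ref{cor:closed}.

``$\Leftarrow$'':
Let $u=\gamma g$ and $v=\mu m$.
By~\eqref{eq:contain}, the pair $(g,m)$ occurs in every concept of $S$.
By Lemma~\ref{lem:explicit}, we have $(g,m)\notin I_S$ and $\K_S=(G,M,I_S)$.
Hence no element of $S$ is a concept of $\K_S$, and closedness yields $\BB(\K_S)\subseteq\BB(\K)\setminus S$.
The reverse inclusion is the first part of the proof of Theorem~\ref{thm:main}, which holds for every $S$.
Now apply Proposition~\ref{prop:converse}.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a proper quasi-dismantling interval in the concept lattice of a finite context, the theorem of Felde and Koyda follows from the maximality of concepts and one use of primeness at each end.
The closedness of the remaining context is then a corollary.
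The core of a finite lattice is unique because no removal can touch a complete sublattice without dismantling intervals.
On the context side, the deleted crosses are exactly those whose object concept and attribute concept both lie in the interval.

\end{document}
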